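# SHARP UNIFORM RATES FOR PARTICLE LYAPUNOV EXPONENTS OF SLOWLY FORGETTING FEYNMAN–KAC SEMIGROUPS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider continuous time Moran type particle approximations, with bounded selection rates, of Feynman–Kac semigroups with potential $0\le V\le1$. Suppose that the normalized flow forgets its initial condition, uniformly in total variation, at rate $\alpha(t)$. For a class of regular rates no faster than $1/t$, we determine the worst time-uniform error and the worst long time bias of the particle Lyapunov exponent. Both have exact order $\alpha(T_N)$, where $\exp\int_0^{T_N}\alpha=N\alpha(T_N)$. The rate $a/t$ with $a\ge1$ gives $N^{-1/(1+a)}$, and the rate $t^{-\gamma}$ with $0<\gamma<1$ gives $(\ln N)^{-\gamma/(1-\gamma)}$. The bias is attained by exponentially stable models depending on $N$. For integer $a$ they can be taken reversible, with $a+1$ states. The uniform error is attained by a single semigroup, with an initial law that may depend on $N$.

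**Mathematics Subject Classification.** 65C35, 65C05, 47D08, 82C22.

*Keywords and phrases:* Feynman–Kac formula, Lyapunov exponent, Moran particle systems, asymptotic stability, lower bounds.

**Contents.** Introduction. 1. Forgetting rates and uniform estimates. 2. Extremal Feynman–Kac models. 3. Lower bounds for particle approximating models. References.

## Introduction

This article determines how much accuracy a given amount of stability guarantees in the particle approximation of a Feynman–Kac semigroup.

Del Moral and Miclo [12] estimate the Lyapunov exponent by the time average of the potential along a Moran type system of $N$ particles. When the normalized semigroup is exponentially stable, their Theorems 0.5 and 3.6 give a time-uniform error $O(N^{-\beta/2})$, with $\beta$ depending on the potential. Their argument, which goes back to Del Moral and Guionnet [11], applies to any uniform forgetting rate $\alpha$ and gives a bound of the form $\inf_T\{\alpha(T)+e^{CT}/\sqrt N\}$. For $\alpha(t)=a/t$ this is of order $1/\ln N$.

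Fast forgetting is now well understood. Rousset [16] obtained the error $N^{-1/2}$ conjectured in [12], and the bias $1/N$; see also Cloez and Corujo [6]. Journel and Rousset [14] allow integrable forgetting rates. Cox, Horton and Villemonais [8] bound the error in terms of forgetting coefficients, and point out that these can decay slowly. Such decay is analyzed for reducible chains by Champagnat and Villemonais [5], and a two state example is discussed in [7]. In a different, non compact setting, Caffarel, Del Moral and de Montella [4] ask whether exponents $\beta<1$ really occur, while Del Moral, Gerber and Jasra [10] obtain $\beta=1$ under Lyapunov conditions. Slow finite population corrections are also familiar from the physics of fronts [1, 3], where there is no uniform forgetting. To our knowledge, no sharp particle estimate is available for non integrable uniform forgetting rates.

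We give two kinds of results. The first is an upper bound in which $e^{CT}$ is replaced by $\exp\int_0^T\alpha$. It refines the classical decomposition into local errors [9, 11]. The second, which is the main contribution, is a construction showing that this bound cannot be improved, for any rate in a large class and any bounded selection mechanism. In particular, at the rate $1/t$ the exponent $\beta$ does depend on the potential, and we compute it.

### 0.1. Description of the models

A *model* consists of a time homogeneous, progressively measurable Markov process $X$ on a space $E$, with generator $L$, and a measurable potential $V:E\to[0,1]$. Any non constant bounded potential is brought to this form by a shift and a time change by $\mathrm{osc}(V)$. We set

$$Q_tf(x)=\mathbb E_x\Big[f(X_t)e^{\int_0^tV(X_s)ds}\Big],\qquad H_t=Q_t1,\qquad \Phi_t(\mu)=\frac{\mu Q_t}{\mu(H_t)},\qquad \eta_t=\Phi_t(\eta_0).$$

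Forgetting is measured by the nonincreasing function

$$\Delta_t=\sup_{\mu,\nu}\|\Phi_t(\mu)-\Phi_t(\nu)\|_{\rm tv},\qquad\text{where }\|\mu-\nu\|_{\rm tv}=\sup_A|\mu(A)-\nu(A)|.$$

Since $\Phi_t(\mu)$ is a mixture of the $\Phi_t(\delta_x)$, Dirac masses suffice in the supremum. If $\Delta_t\to0$, then

$$\lambda_t:=\frac1t\int_0^t\eta_s(V)\,ds=\frac1t\ln\eta_0(H_t)\tag{1}$$

converges, for every $\eta_0$, to the logarithmic Lyapunov exponent $\lambda=\lim t^{-1}\ln\|H_t\|$. Condition $(\Phi)$ of [12] requires the total variation Lipschitz constants of $\Phi_t$ to be eventually less than one and integrable.

The $N\ge2$ particles $\xi^i$ start independently with law $\eta_0$ and move as independent copies of $X$. In addition, particle $i$ jumps onto particle $j$ at rate $S(\xi^i,\xi^j)/N$, where

$$0\le S\le K,\qquad S(x,y)-S(y,x)=V(y)-V(x).\tag{2}$$

Here $K\ge1$ is fixed, and the *selection kernel* $S$ may depend on the current empirical measure. All the continuous time schemes of [12] are of this form, as is $S(x,y)=(V(y)-V(x))_+$. We write

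$$\eta^N_t=\frac1N\sum_i\delta_{\xi^i_t},\qquad \lambda^N_t=\frac1t\int_0^t\eta^N_s(V)\,ds,\qquad Z_t=e^{t\lambda^N_t},\qquad\gamma^N_t=Z_t\eta^N_t.$$

We study three errors:

$$\mathcal B_N=\liminf_{t\to\infty}\mathbb E[\lambda-\lambda^N_t],\qquad \mathcal D_N=\sup_{t>0}\|\lambda^N_t-\lambda_t\|_2,\qquad \mathcal E_N=\sup_{t\ge0,\ 0\le f\le1}\|\eta^N_t(f)-\eta_t(f)\|_2.$$

Since $\gamma^N_t$ is unbiased, Jensen's and Minkowski's inequalities give $0\le\mathcal B_N\le\mathcal D_N\le\mathcal E_N$ whenever $\Delta_t\to0$.

### 0.2. Statement of the results

A $C^2$ function $\alpha:\mathbb R_+\to(0,1]$ is an *admissible rate* if

- $\alpha(0)=1$, $\alpha$ is nonincreasing with limit $0$, and $t\alpha(t)$ is nondecreasing;
- the function $g=\alpha+\alpha'/\alpha$ satisfies $-g\le g'\le0$.

We then define

$$R(t)=\exp\int_0^t\alpha,\qquad \varepsilon_N=\alpha(T_N),\quad\text{where }T_N\text{ solves }R(T_N)=N\alpha(T_N).$$

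Differentiation shows that the following rates are admissible.

| $\alpha(t)$ | $\varepsilon_N$ |
|---|---|
| $a/(a+t)$, $a\ge1$ | $N^{-1/(1+a)}$ |
| $(1+t)^{-\gamma}$, $0<\gamma<1$ | $\sim((1-\gamma)\ln N)^{-\gamma/(1-\gamma)}$ |
| $1/\ln(e+t)$ | $\sim1/\ln\ln N$ |

All the statements below hold for every selection kernel satisfying (2), and for every initial law unless one is specified.

**Theorem 0.1** (general rates). *Let $\alpha$ be admissible.*

*(i) Every model with $\Delta\le\alpha$ satisfies $\mathcal E_N\le C\varepsilon_N$, with $C=C(\alpha,K)$.*

*(ii) For every $N\ge N_0(\alpha,K)$ there is a model with $\Delta\le\alpha$ for which $\mathcal B_N\ge c\,\varepsilon_N$, with $c=c(K)>0$. This model depends on $N$ and satisfies $(\Phi)$ with exponentially decaying constants.*

Thus the worst cases of the three errors have the same order $\varepsilon_N$. Among harmonic rates there is a transition.

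**Theorem 0.2** (harmonic rates). *Suppose that $\Delta_t\le a/t$ for $t\ge t_0$, where $a>0$ and $t_0\ge1$. Then, with $C=C(a,t_0,K)$,*

$$\begin{aligned}a<1:&\qquad \mathcal B_N\le C/N\quad\text{and}\quad\mathcal E_N\le C/\sqrt N,\\ a\ge1:&\qquad\mathcal B_N\le\mathcal E_N\le CN^{-1/(1+a)}.\end{aligned}$$

*For every $a\ge1$ and all large $N$, some model in this class has $\mathcal B_N\ge c(a,K)N^{-1/(1+a)}$. If $a$ is an integer and $t_0\ge t_0(a)$, it can be taken to be an irreducible, hence reversible, birth and death chain on $\{0,\dots,a\}$, with rates and potential depending on $N$.*

For a general bounded potential, the hypothesis $\Delta_t\le b/t$ corresponds to $a=b\,\mathrm{osc}(V)$. When this number is at least one, the best exponent in the notation of [12] is

$$\beta=\frac2{1+b\,\mathrm{osc}(V)}.$$

For the uniform errors, the semigroup need not depend on $N$.

**Theorem 0.3** (fixed semigroups).

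*(i) For every admissible $\alpha$ there is one model with $\Delta=\alpha$ such that $\sup_{\eta_0}\mathcal E_N\ge c\,\varepsilon_N$ for all large $N$, where $c>0$ is an absolute constant.*

*(ii) If $\alpha(t)=a/(a+t)$ with $a\ge1$, this model, started from a fixed point of $E$, has $\mathcal D_N\asymp\mathcal E_N\asymp N^{-1/(1+a)}$.*

*(iii) Every model on $d\ge3$ states with $\Delta_t\to0$ has $\mathcal E_N=O(N^{-1/d})$, with a constant depending on the model and on $K$. The rate one pure death chain on $\{0,\dots,d-1\}$, with $V=1_{\{k\ge1\}}$ and $\eta_0=\delta_{d-1}$, has $\Delta_t\to0$ and $\mathcal D_N\asymp\mathcal E_N\asymp N^{-1/d}$.*

The equation for $T_N$ has an informal explanation. Over a horizon $T$, one state can be $R(T)$ times more valuable than the others, so that $N/R(T)$ particles carry a fixed share of the future mass. If their number evolves as a critical branching process, they disappear in a time of order $N/R(T)$. The approximation fails when this is shorter than the time scale $1/\alpha(T)$ of the flow.

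## 1. Forgetting rates and uniform estimates

This section proves the upper bounds. Section 1.1 concerns the deterministic flow, Section 1.2 the particle errors, and Section 1.3 the critical rate $1/t$. Throughout, $C$ may change from line to line, and

$$r_t=\frac{\sup H_t}{\inf H_t},\qquad\rho_t=\exp\int_0^t\Delta_s\,ds,\qquad\chi_t(\mu)=\frac{\mu(H_t^2)}{\mu(H_t)^2}.$$

Formula (1) with $\eta_0=\delta_x$ gives $\chi_t(\mu)\le r_t\le\rho_t$.

### 1.1. A threshold for exponential stability

The first assertion below is a form of a standard estimate [9]. Its constant matters here.

**Lemma 1.1.** *The map $\Phi_t$ is $\Delta_tr_t$-Lipschitz. If $\theta:=(\rho_t-1)/t<1$ for one $t>0$, then $\Phi_u$ is $e^t\theta^{\lfloor u/t\rfloor}$-Lipschitz for every $u\ge0$.*

*Proof.* Let $0\le f\le1$, $\psi=Q_tf/H_t$ and $c=\Phi_t(\nu)(f)\in[\inf\psi,\sup\psi]$. Then

$$\Phi_t(\mu)(f)-c=\frac{(\mu-\nu)(H_t(\psi-c))}{\mu(H_t)},$$

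and $\mathrm{osc}(H_t(\psi-c))\le\|H_t\|\,\mathrm{osc}(\psi)\le\|H_t\|\Delta_t$. This proves the first assertion. Since $\int_0^t\Delta_s\rho_s\,ds=\rho_t-1$, some $s\in(0,t]$ has $\Delta_s\rho_s\le\theta$. Iterate $\Phi_s$, and bound the Lipschitz constant of the remaining step by $e^t$. □

### 1.2. Local errors

We write $m$ for the empirical measure of a configuration $(x_i)$, and $\mathcal S$ for the selection part of the particle generator. By (2),

$$\mathcal S[m(f)]=m(Vf)-m(V)m(f).\tag{3}$$

The next proof avoids the carré du champ of $L$ by tensorization, an idea from [13].

**Lemma 1.2.** *Start from a configuration with empirical measure $m$. For bounded $f$ we have $\mathbb E\gamma^N_s(f)=mQ_sf$ and, for $s\le1$,*

$$\mathrm{Var}\,\gamma^N_s(f)\le\frac{e(2+2K)}N\,mQ_s(f^2).$$

*Proof.* Put $f_t=Q_{s-t}f$, and let $\mathcal L$ be the particle generator. It is a bounded perturbation of the generator of $N$ independent copies of $X$. The identities below therefore hold in integrated form by Duhamel's formula, with no regularity of $f$.

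By (3), $(\partial_t+\mathcal L+m(V))\,m(f_t)=0$, which is unbiasedness. Next let

$$G_t=N^{-2}\sum_{i\ne j}f_t(x_i)f_t(x_j)=m(f_t)^2-m(f_t^2)/N.$$

The time derivative and the independent motions contribute $-2m(Vf_t)m(f_t)+2m(Vf_t^2)/N$. Using (3) again,

$$(\partial_t+\mathcal L+2m(V))G_t=\frac{m(Vf_t^2)-m(V)m(f_t^2)}N+\frac1{N^3}\sum_{i,j}S(x_i,x_j)(f_t(x_j)-f_t(x_i))^2.$$

The right side is at most $(1+2K)m(f_t^2)/N$. Since $G_0\le(mQ_sf)^2$,

$$N\,\mathrm{Var}\,\gamma^N_s(f)\le\mathbb E[Z_s^2\eta^N_s(f^2)]+(1+2K)\int_0^s\mathbb E[Z_t^2\eta^N_t(f_t^2)]\,dt.$$

Finally $Z_t\le e^t$ and $f_t^2\le e^{s-t}Q_{s-t}(f^2)$, so each expectation is at most $e\,mQ_s(f^2)$. □

**Lemma 1.3.** *In the same setting let $s\le1$, $u\ge0$, $0\le f\le1$ and $\mu=\Phi_s(m)$. The variable $D=\Phi_u(\eta^N_s)(f)-\Phi_u(\mu)(f)$ satisfies*

$$|\mathbb ED|\le C\Delta_u\chi_u(\mu)/N,\qquad\mathbb ED^2\le C\Delta_u^2\chi_u(\mu)/N,$$

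*with $C=C(K)$. The same holds for any $\mu$ if $\eta_s^N$ is replaced by the empirical measure of an independent $N$-sample from $\mu$.*

*Proof.* The function $\varphi=Q_uf-\Phi_u(\mu)(f)H_u$ satisfies $\mu(\varphi)=0$ and $|\varphi|\le\Delta_uH_u$. Set

$$U=\frac{\gamma^N_s(\varphi)}{mQ_sH_u},\qquad Y=\frac{\gamma^N_s(H_u)}{mQ_sH_u}.$$

By Lemma 1.2 and $mQ_s1\ge1$, we have $\mathbb EU=0$, $\mathbb EY=1$, $\mathbb EU^2\le C\Delta_u^2\chi_u(\mu)/N$ and $\mathrm{Var}\,Y\le C\chi_u(\mu)/N$. Now $D=U/Y=U+D(1-Y)$ and $|D|\le\Delta_u$. This gives the second estimate, and $|\mathbb ED|\le\|D\|_2\|1-Y\|_2$ gives the first. The proof for an independent sample is identical. □

**Proposition 1.4.** *For every integer $n\ge1$, with $C=C(K)$,*

$$\mathcal B_N\le b_N(n):=\Delta_n+\frac CN\sum_{k<n}\Delta_kr_k,\qquad\mathcal E_N\le b_N(n)+\Big(\frac CN\sum_{k<n}\Delta_k^2r_k\Big)^{1/2},$$

*where the first bound assumes $\Delta_t\to0$.*

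*Proof.* For $t\ge n$ write

$$\eta^N_t-\eta_t=\sum_{k<n}\big[\Phi_k(\eta^N_{t-k})-\Phi_{k+1}(\eta^N_{t-k-1})\big]+\big[\Phi_n(\eta^N_{t-n})-\Phi_n(\eta_{t-n})\big].\tag{4}$$

The last term has total variation at most $\Delta_n$. For $t<n$, sum over $k<\lfloor t\rfloor$ only. The last term is then replaced by a step of length $t-\lfloor t\rfloor$ with $u=\lfloor t\rfloor$, and by the initial sampling with $u=t$; note that $r_t\le e\,r_{\lfloor t\rfloor}$.

Apply Lemma 1.3 to each local error, conditionally on the past. The conditional means and the remainder add up to at most $b_N(n)$ in absolute value. The centered terms are martingale increments, so their variances add. Taking expectations with $f=V$ and averaging in time bounds $\mathcal B_N$. □

### 1.3. The critical rate

At the rate $1/t$, Proposition 1.4 loses a factor $\sqrt{\ln N}$. We remove it by showing that $\chi_k$ cannot be comparable to $k$ on all scales at once.

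**Proposition 1.5.** *If $\Delta_t\le1/t$ for $t\ge t_0$, then $\mathcal E_N\le C(t_0,K)/\sqrt N$.*

*Proof.* We have $\Delta_t\le C/(1+t)$ and $\rho_t\le C(1+t)$. Define multiples $\tilde H_k$ of $H_k$ by

$$\tilde H_0=1,\qquad\frac{\tilde H_{k+1}}{\tilde H_k}=\frac{H_{k+1}/H_k}{\inf(H_{k+1}/H_k)}.$$

By (1), $1\le\tilde H_k\le\tilde H_{k+1}\le\rho_{k+1}$. For a probability $\nu$ and $c_k=\nu(\tilde H_k)$, it follows that

$$\chi_{k+1}(\nu)-\chi_k(\nu)\le\frac{2\rho_{k+1}(c_{k+1}-c_k)}{c_{k+1}^2}\le C(1+k)\Big(\frac1{c_k}-\frac1{c_{k+1}}\Big).$$

Since $\sum_{j>k}(1+j)^{-2}\le(1+k)^{-1}$, we obtain

$$\sum_{k\ge0}\Delta_k^2\chi_k(\nu)\le C\qquad\text{for every }\nu.\tag{5}$$

Differentiating $b/c^2$ on the convex set $\{c\ge1,\ 0\le b\le\rho_kc\}$ also gives

$$|\chi_k(\mu)-\chi_k(\nu)|\le|(\mu-\nu)(\tilde H_k^2)|+2\rho_k|(\mu-\nu)(\tilde H_k)|.\tag{6}$$

Take $n=\lceil\sqrt N\rceil$, so that $b_N(n)\le C/\sqrt N$. The martingale in the proof of Proposition 1.4 has variance at most

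$$\frac CN\Big(1+\sum_{k<n\wedge\lfloor t\rfloor}\Delta_k^2\,\mathbb E\chi_k(\mu_k)\Big),\qquad\mu_k=\Phi_1(\eta^N_{t-k-1}).$$

Each summand is at most $C/(1+k)$, so those with $k+1>t/2$ have a bounded sum.

Let $k+1\le t/2$ and $0\le f\le1$. The identity in the proof of Lemma 1.1 gives $\mathbb E|\mu_k(f)-\eta_{t-k}(f)|\le e\,\mathcal E_N$. Moreover $|\eta_{t-k}(f)-\eta_t(f)|\le\Delta_{t/2}$. By (6),

$$\mathbb E\chi_k(\mu_k)\le\chi_k(\eta_t)+3\rho_k^2(e\,\mathcal E_N+\Delta_{t/2}).$$

There are at most $n\wedge(t/2)$ such indices, and $\Delta_k\rho_k\le C$. With (5), we conclude that $N\mathcal E_N^2\le C(1+\sqrt N\mathcal E_N)$. As $\mathcal E_N$ is finite, the result follows. □

### 1.4. Proofs of the upper bounds

*Theorem 0.2.* Here $\rho_t\le e^{t_0}(1+t)^a$. If $a<1$, Lemma 1.1 shows that $\Delta_t$ decays exponentially, so $r_t$ is bounded, and we let $n\to\infty$ in Proposition 1.4. The case $a=1$ is Proposition 1.5. If $a>1$, Proposition 1.4 gives

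$$\mathcal E_N\le C\big(n^{-1}+n^a/N+(n^{a-1}/N)^{1/2}\big),\tag{7}$$

and we take $n=\lceil N^{1/(1+a)}\rceil$.

*Theorem 0.1(i).* From now on $q=R'=\alpha R$, so that $q(0)=1$ and $q'=gq$. Admissibility implies

$$0\le g\le\alpha,\qquad q\text{ is nondecreasing and log-concave},\qquad(1/\alpha)'=1-g/\alpha\le1.\tag{8}$$

In particular $N\varepsilon_N^2=q(T_N)\ge1$. If $t\alpha(t)\le1$ for all $t$, Proposition 1.5 therefore suffices.

Otherwise $\lim t\alpha(t)>1$. Since $\alpha'/\alpha\ge-1/t$, we have $g\ge c\alpha$ for large $t$. As $g$ is nonincreasing, this holds for all $t$ with a smaller $c>0$. For $n=\lceil T_N\rceil$, (8) yields

$$\sum_{k<n}q(k)\le R(n)\le eN\varepsilon_N,\qquad\sum_{k<n}\alpha(k)q(k)\le2\int_0^n\alpha q\le Cq(n)\le CN\varepsilon_N^2.$$

Since $r\le R$, Proposition 1.4 completes the proof.

*Theorem 0.3(iii).* By the Perron–Frobenius theorem, $\lambda$ is an eigenvalue of the matrix $L+V$, and all other eigenvalues have smaller real part. Hence $e^{-\lambda t}Q_t(x,y)$ is a polynomial of degree at most $d-1$, plus an exponentially small term. Since $t^{-1}\ln H_t(x)\to\lambda$, the polynomial part of $e^{-\lambda t}H_t(x)$ is not zero.

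It follows that $r_t\le C(1+t)^{d-1}$ and that each $\Phi_t(\delta_x)(y)$ converges at rate $O(1/t)$. The limit does not depend on $x$, so $\Delta_t\le C/(1+t)$. Thus (7) holds with $a=d-1>1$. □

## 2. Extremal Feynman–Kac models

Fix an admissible rate $\alpha$. In Section 2.1 we build an absorbed process whose forgetting rate is exactly $\alpha$. In Section 2.2 we make it recurrent, so that particle errors are repeated forever, without slowing its forgetting at any time.

### 2.1. An absorbed model

Let $E=\{o,\star\}\sqcup[0,\infty)$ and $V=1_{E\setminus\{o\}}$. The generator $L_0$ describes the following motion.

- The state $o$ is absorbing.
- From $\star$, the process jumps to $0\in[0,\infty)$ at rate $g(0)$ and to $o$ at rate $1-g(0)$.
- On $[0,\infty)$ it moves to the right at unit speed, and jumps from $s$ to $o$ at rate $1-q''(s)/q'(s)$.

If $g\equiv0$, we omit the half-line. Otherwise $g>0$ everywhere because $g'\ge-g$, and the last rate equals $1-g-g'/g\in[0,2]$.

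Let $q_x(t)=e^t\,\mathbb P_x(X_t\ne o)$. Then

$$q_o=0,\qquad q_s(t)=\frac{q'(s+t)}{q'(s)},\qquad q_\star(t)=1+g(0)\int_0^tq_0=q(t).$$

Since $g$ is nonincreasing, $q$ is log-concave and

$$\frac{q_s(t)}{q(t)}=\frac{g(s+t)}{g(s)}\,\frac{q(s+t)}{q(s)q(t)},$$

we have the monotonicity property

$$t\mapsto q_x(t)/q(t)\ \text{ is nonincreasing, with values in }[0,1],\text{ for every }x.\tag{9}$$

For $\kappa\ge0$ let $L_\kappa f=L_0f+\kappa(f(o)-f)$. Its Feynman–Kac semigroup $Q^\kappa$ satisfies

$$Q^\kappa_tV(x)=q_x(t)e^{-\kappa t},\qquad H^\kappa_t(x)=1+\int_0^tq_x(u)e^{-\kappa u}du.$$

By (9), $H_t^\kappa(x)\ge H_t^\kappa(\star)\,q_x(t)/q(t)$. Hence

$$\frac{Q_t^\kappa V(x)}{H^\kappa_t(x)}\le\alpha_\kappa(t):=\frac{q(t)e^{-\kappa t}}{H^\kappa_t(\star)}.\tag{10}$$

For $\kappa=0$ we have $H_t^0(\star)=R(t)$ and $\alpha_0=\alpha$. All the measures $\Phi_t(\delta_x)$ then give mass at least $1-\alpha(t)$ to $o$, with equality for $x=\star$, while $\Phi_t(\delta_o)=\delta_o$. So the model $(L_0,V)$ has $\Delta=\alpha$.

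For $\kappa>0$ put $h^\kappa=\lim_tH^\kappa_t$. Then

$$1=h^\kappa(o)\le h^\kappa\le h^\kappa(\star)=\Psi(\kappa):=\kappa\int_0^\infty e^{-\kappa t}R(t)\,dt<\infty.$$

The function $h^\kappa$ is $C^1$ on the half-line and invariant under $Q^\kappa$. Consequently, for $\kappa,\theta\ge0$ with $\kappa+\theta>0$,

$$(L_\kappa+V)h^{\kappa+\theta}=\theta(h^{\kappa+\theta}-1).\tag{11}$$

### 2.2. A recurrent model

Let $0<\lambda\le1/32$ and set

$$\kappa=16\lambda,\qquad h=h^\kappa,\qquad h_\star=h(\star),\qquad w=\frac\lambda{h_\star-1}.$$

As $q\ge1$, we have $h_\star-1\ge1/\kappa\ge2$, so $\lambda\le wh_\star\le3\lambda/2$. Define

$$Lf=L_\kappa f+wh\,(f(\star)-f(o)).\tag{12}$$

This is a Markov generator. Of the additional jumps from $x$ to $o$, which have rate $\kappa$, a part of rate $wh(x)\le\kappa$ is redirected to $\star$. By (11), $(L+V)h=\lambda h$, so $\lambda$ is the logarithmic Lyapunov exponent of $(L,V)$.

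**Proposition 2.1.** *The model (12) satisfies $\Delta\le\alpha$, and it satisfies $(\Phi)$ with exponentially decaying constants.*

*Proof. Step 1: the flow.* Because $h$ is an eigenfunction, Duhamel's formula is explicit:

$$\delta_xQ_t=\delta_xQ^\kappa_t+h(x)\sigma_t,\qquad\sigma_t=w\int_0^te^{\lambda(t-u)}(\delta_\star Q^\kappa_u-\delta_o)\,du.$$

The measure $\sigma_t$ is nonnegative off $o$. Put $J(t)=(H^\kappa_t(\star)-1)/(h_\star-1)\in[0,1]$. Then

$$B:=\sigma_t(1)=\lambda\int_0^te^{\lambda(t-u)}J(u)\,du,\qquad b:=\sigma_t(V)=\lambda\int_0^te^{\lambda(t-u)}J'(u)\,du=\lambda(J(t)+B).$$

Property (9) gives $H_t^\kappa-1\ge J(t)(h-1)$, and therefore $J(t)h\le H^\kappa_t\le h$. Let

$$p=\sup_x\Phi_t(\delta_x)(V)=\sup_x\frac{Q_t^\kappa V(x)+h(x)b}{H^\kappa_t(x)+h(x)B}.$$

We have $hb\le\lambda(H_t^\kappa+hB)$, and the denominator is at least one. So (10) gives $p\le\alpha_\kappa(t)+\min(\lambda,h_\star b)$.

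Every $\Phi_t(\delta_x)$ gives mass at least $1-p$ to $o$, and dominates $\sigma_t/(1+B)$ off $o$. Hence $\Delta_t\le p-b/(1+B)$. Since $\lambda-b/(1+B)=\lambda(1-J(t))/(1+B)$, we get

$$\Delta_t\le\alpha_\kappa(t)+\min\{\lambda(1-J(t)),\,h_\star b\}.\tag{13}$$

*Step 2: the gain due to $\kappa$.* We omit the argument $t$. Integrating by parts, and using that $q=R'$ is nondecreasing,

$$e^{\kappa t}H^\kappa_t(\star)\ge R+\kappa\int_0^tR\ge R+\kappa\,\frac{R^2-1}{2q}.$$

With $y=\kappa(1-R^{-2})/2$, this reads $1/\alpha_\kappa\ge1/\alpha+y/\alpha^2$. Thus

$$\alpha-\alpha_\kappa\ge\frac{\alpha y}{\alpha+y}\ge\frac12\min(\alpha,y).\tag{14}$$

*Step 3: comparison.* If $t\le1$, then $\alpha\ge1/2\ge y$ and $R\le e$, so that $(R+1)/R^2\ge1/2$. Therefore

$$\alpha-\alpha_\kappa\ge4\lambda(1-R^{-2})\ge2\lambda(R-1)\ge wh_\star e^\lambda\int_0^tq\ge h_\star b.$$

If $t\ge1$, then $R\ge2$, and (14) gives $\alpha-\alpha_\kappa\ge\min(\alpha/2,3\lambda)$. On the other hand,

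$$1-J(t)=\frac1{h_\star-1}\int_t^\infty\alpha(u)R(u)e^{-\kappa u}du\le\frac{\alpha(t)\,h_\star}{\kappa(h_\star-1)},$$

so $\lambda(1-J)\le\min(\lambda,3\alpha/32)$. In both cases (13) yields $\Delta_t\le\alpha(t)$.

Finally, $q(t)=e^{o(t)}$, so (13) shows that $\Delta_t$ decays exponentially. The eigenfunction $h$ gives $r_t\le h_\star^2$. Lemma 1.1 then gives $(\Phi)$. □

## 3. Lower bounds for particle approximating models

Section 3.1 expresses the bias through the jumps of the particle system. We apply this to the recurrent model in Section 3.2, and to a reversible chain in Section 3.3. Section 3.4 treats fixed semigroups by an extinction argument.

### 3.1. A logarithmic identity

The models of this section are piecewise deterministic, with bounded jump rates. Let $\phi\ge1$ be bounded and in the domain of $L$. For a jump of the particle system, let $z$ be the relative change of $m(\phi)$, and put

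$$\mathcal N_\phi=\sum_{\text{jumps}}\text{rate}\times\big(z-\ln(1+z)\big)\ge0.$$

By (3),

$$\mathcal L\ln m(\phi)=\frac{m((L+V)\phi)}{m(\phi)}-m(V)-\mathcal N_\phi.\tag{15}$$

For a bounded function $F$ of the configuration, let $\langle F\rangle=\lim_jt_j^{-1}\int_0^{t_j}\mathbb EF(\xi_s)\,ds$. The sequence $t_j\to\infty$ is chosen to realize the lower limit defining $\mathcal B_N$, and to make the finitely many averages used below converge. Then $\langle m(V)\rangle=\lambda-\mathcal B_N\le\lambda$. Since $\ln m(\phi)$ is bounded, the left side of (15) has average zero. In particular,

$$(L+V)h=\lambda h\quad\Longrightarrow\quad\mathcal B_N=\langle\mathcal N_h\rangle.\tag{16}$$

Relations of this kind between bias and noise are familiar in quantum Monte Carlo; see for instance [2].

We use two elementary bounds. First, $z-\ln(1+z)\ge z^2/2$ for $z\le0$. Second, suppose that $\phi\le\zeta N$ with $\zeta\le1/2$, and that the jump kernel of $L$ satisfies $\int|\phi(y)-\phi(x)|L(x,dy)\le C_0\phi(x)$. Then $|z|\le\zeta$ and $\sum\text{rate}\times|z|\le C_0+2K$. Since $z-\ln(1+z)\le z^2$ for $|z|\le1/2$,

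$$\mathcal N_\phi\le(C_0+2K)\zeta.\tag{17}$$

### 3.2. General rates

*Proof of Theorem 0.1(ii).* Let $\Lambda=272(4+2K)$. The function $\Psi$ is continuous and decreases from $+\infty$, so there is a unique $\lambda$ such that

$$\Psi((16+\Lambda)\lambda)=N\lambda.\tag{18}$$

It tends to $0$ as $N\to\infty$. For large $N$ we may therefore use the model (12) with this $\lambda$.

We first compare $\lambda$ with $\varepsilon_N$. Write $T=T_N$. For $s\ge T$ we have $\alpha(s)\ge\varepsilon_NT/s$, so $R(eT)\ge R(T)e^{\varepsilon_NT}$. Since $\Psi(\kappa)\ge R(t)e^{-\kappa t}$ for all $t$, it follows that $\Psi(\varepsilon_N/e)\ge R(T)=N\varepsilon_N$. If $(16+\Lambda)\lambda\le\varepsilon_N/e$, then (18) would give $\lambda\ge\varepsilon_N$, a contradiction. Hence

$$\lambda\ge\frac{\varepsilon_N}{e(16+\Lambda)}.$$

It remains to prove $\mathcal B_N\ge c\lambda$. Let $n_\star$ be the number of particles at $\star$, and let

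$$u=\frac{n_\star h_\star}{Nm(h)}\in[0,1]$$

be their share of $m(h)$. We apply (15) to three functions.

*Step 1: departures from $\star$ create bias.* Each particle at $\star$ makes an $L_0$-jump at rate one, and such a jump does not increase $h$. By (11), the mean decrease is

$$-L_0h(\star)=h_\star-\kappa(h_\star-1)\ge h_\star/2.$$

Jensen's inequality and (16) give, with $0/0=0$,

$$\mathcal B_N\ge\frac18\Big\langle\frac{u^2}{n_\star}\Big\rangle.\tag{19}$$

*Step 2: the share of $\star$ is not small.* Take $\phi=2h-h_\star1_\star$. Since $(L+V)1_\star=wh-\kappa1_\star$,

$$\frac{m((L+V)\phi)}{m(\phi)}=\lambda+\frac{(\lambda+\kappa)u-wh_\star}{2-u}\le\frac\lambda2+17\lambda u.$$

Averaging (15) gives $\mathcal B_N\ge\lambda/2-17\lambda\langle u\rangle$. So either $\mathcal B_N\ge\lambda/4$, and we are done, or

$$\langle u\rangle\ge1/68.\tag{20}$$

*Step 3: few particles are at $\star$.* Take $\phi=h^{\kappa+\Lambda\lambda}$. By (18), its maximum is $\phi(\star)=N\lambda$. Redirecting a jump from $o$ to $\star$ increases $\phi$. Thus $\mathcal L\ln m(\phi)$ is at least the same expression computed with $L_\kappa$ in place of $L$.

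The jumps of $L_\kappa$ have total rate at most $3$ and do not increase $\phi$. By (11), (15) and (17),

$$\mathcal L\ln m(\phi)\ge\Lambda\lambda\Big(1-\frac1{m(\phi)}\Big)-m(V)-(3+2K)\lambda.$$

Averaging gives

$$\langle1_{\{m(\phi)>2\}}\rangle\le\frac{2(4+2K)}\Lambda=\frac1{136}.$$

With (20), we get $\langle u1_{\{m(\phi)\le2\}}\rangle\ge1/136$. On $\{m(\phi)\le2\}$ we have $n_\star\le2/\lambda$. By (19) and the Cauchy–Schwarz inequality,

$$\mathcal B_N\ge\frac\lambda{16}\big\langle u^21_{\{m(\phi)\le2\}}\big\rangle\ge\frac\lambda{16\cdot136^2}.\qquad\square$$

The choice $\alpha(t)=a/(a+t)$ proves the lower bound of Theorem 0.2 for every real $a\ge1$.

### 3.3. Reversible models

We now prove the last assertion of Theorem 0.2. Let $a\ge1$ be an integer and $0<\omega\le1/(2a^2)$. On $\{0,\dots,a\}$, let $L$ have the jumps

$$k\to k-1\ \text{ at rate }1_{\{k\ge1\}},\qquad k\to k+1\ \text{ at rate }\omega^2(k+1)(a-k).$$

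Let $V(k)$ be the total jump rate from $k$, so that $0\le V\le1+\omega$. The required model is $(L,V)/(1+\omega)$. We compute with $(L,V)$. This is a time change, which multiplies $\mathcal B_N$ by $1+\omega$ and replaces $K$ by at most $2K$.

*The forgetting rate.* Encode $\gamma_t=\delta_kQ_t$ by the polynomial $G_t(z)=\sum_j\gamma_t(j)z^j/j!$. The forward equation becomes

$$\partial_tG=(1-\omega^2z^2)\partial_zG+a\omega^2zG.$$

Its solution is proportional to

$$(z\cosh\omega t+\omega^{-1}\sinh\omega t)^k(\cosh\omega t+z\omega\sinh\omega t)^{a-k}.$$

Put $v_+=\omega\coth\omega t$ and $v_-=\omega\tanh\omega t$, and let $e_j$ denote the elementary symmetric polynomials in $a$ variables. Then

$$\Phi_t(\delta_k)(j)=\nu_{\mathbf v}(j):=\frac{j!\,e_j(\mathbf v)}{W(\mathbf v)},\qquad W=\sum_jj!\,e_j,$$

where $\mathbf v$ has $k$ coordinates equal to $v_+$ and the others equal to $v_-$.

For $j\ge1$ we have $e_j\le e_1\,\partial_ie_j$, while $\partial_i\ln W$ is bounded on $[0,1]^a$. Hence, for a small $v_0=v_0(a)$, each $\nu_{\mathbf v}(j)$ with $j\ge1$ increases in every coordinate on $(0,v_0]^a$. When $v_+\le v_0$, all the $\Phi_t(\delta_k)$ therefore dominate $\Phi_t(\delta_0)$ off $0$, and dominate $\Phi_t(\delta_a)$ at $0$. It follows that

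$$\Delta_t\le F(v_-)-F(v_+),\qquad F(v)=\frac1{W(v,\dots,v)}=1-av+av^2+O(v^3).$$

Decreasing $v_0$, we may assume that $-F'(v)\le a(1-v)$ on $[0,v_0]$. Moreover

$$v_+-v_-=\frac{2\omega}{\sinh2\omega t}\le\frac1t,\qquad\frac{v_++v_-}2\ge\omega,\qquad v_+\le\omega+\frac1t.$$

Thus $\Delta_t\le a(1-\omega)/t$ whenever $\omega\le v_0/2$ and $t\ge2/v_0$. After the time change, $\Delta_t\le a/t$ for $t\ge4/v_0$.

*The bias.* The function $h(k)=\omega^{-k}/k!$ satisfies $(L+V)h=\lambda h$ with $\lambda=a\omega$. Also $h(0)=1$ and $h(k-1)\le h(k)/2$. The generator $h^{-1}(L+V-\lambda)(h\,\cdot)$ has death rate $\omega k$ and birth rate $\omega(a-k)$. This is the Ehrenfest chain [15]. Its invariant law $\pi$ is binomial with parameters $(a,1/2)$, and it has a basis of eigenfunctions $1,\psi_1,\dots,\psi_a$, independent of $\omega$, with eigenvalues $-2j\omega$. We normalize $\|\psi_j\|=1$.

Choose $\omega$ so that $h(a)=c_0\omega N$, that is,

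$$\omega=(a!\,c_0N)^{-1/(1+a)},$$

where $c_0=c_0(a,K)$ is small. Let $\hat m=hm/m(h)$. Fix $j\ge1$, and put $x=\hat m(\psi_j)$ and $\phi_\pm=h(2\pm\psi_j)$. Then

$$\sum_\pm\frac{m((L+V)\phi_\pm)}{m(\phi_\pm)}=2\lambda+\frac{4j\omega x^2}{4-x^2}\ge2\lambda+\omega x^2.$$

Estimate (17) applies to $\phi_\pm$ with $C_0=5$ and $\zeta=3c_0\omega$. Add the two identities (15) and average. Since $\langle m(V)\rangle\le\lambda$, we obtain $\langle x^2\rangle\le Cc_0$.

This holds for each $j$, so $\langle\|\hat m-\pi\|_{\rm tv}\rangle\le C\sqrt{c_0}$. We fix $c_0$ so small that $\langle\hat m(0)\hat m(a)\rangle\ge4^{-a}/2$.

Finally, keep only the mutations $a\to a-1$ in $\mathcal N_h$, and use $\hat m(0)\le1/m(h)$. By (16),

$$\mathcal B_N\ge\frac{h(a)}{8N}\Big\langle\frac{\hat m(a)}{m(h)}\Big\rangle\ge\frac{c_0\omega}8\langle\hat m(0)\hat m(a)\rangle\ge c\,N^{-1/(1+a)}.$$

This completes the proof of Theorem 0.2. □

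### 3.4. Fixed semigroups

The model $(L_0,V)$ and the pure death chain both have a state $\star$ with $V(\star)=1$, which $X$ leaves at rate one and never enters. Let $p=\eta_0(\{\star\})>0$, and let $\tau$ be the first time at which no particle is at $\star$. No particle is there afterwards.

**Lemma 3.1.** *With probability at least $7/9$, we have $\int_0^\tau Z_s\,ds\le216Np$. Moreover, for $f\ge0$ and $s\le t$,*

$$\mathbb E[\gamma^N_t(f);\,\tau\le s]\le\eta_0Q_tf-p\,Q_{t-s}f(\star).\tag{21}$$

*Proof.* Since $(L+V)1_\star=0$, the process $M_t=\gamma^N_t(1_\star)=Z_tn_\star/N$ is a nonnegative martingale with mean $p$. At rate $n_\star$, a mutation changes it by the relative amount $z=-1/n_\star$. We have $\sqrt{1+z}\le1+z/2-z^2/8$ for $z\in[-1,0]$, and $\sqrt{1+z}\le1+z/2$ for all other jumps. Before $\tau$, the drift of $\sqrt M$ is therefore at most $-\sqrt M/(8n_\star)=-Z/(8N\sqrt M)$. Hence

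$$\mathbb E\int_0^\tau\frac{Z_s}{\sqrt{M_s}}\,ds\le8N\sqrt p.$$

By Markov's and Doob's inequalities, with probability at least $7/9$ this integral is at most $72N\sqrt p$ and $\sup M\le9p$. This proves the first assertion.

For the second, condition at time $s$. The left side of (21) is at most $\mathbb E\gamma^N_s(1_{E\setminus\{\star\}}Q_{t-s}f)$. By unbiasedness and $\eta_0Q_s1_\star=p$, this equals the right side. □

*Proof of Theorem 0.3(i).* Use $(L_0,V)$, with $N$ so large that $T=T_N\ge1$. Let

$$c=10^{-4},\qquad p=c/R(T),\qquad\eta_0=p\delta_\star+(1-p)\delta_o.$$

Then $pq(T)=c\varepsilon_N$, and

$$\eta_T(V)=\frac{pq(T)}{1+p(R(T)-1)}\ge\frac{c\varepsilon_N}2.$$

Put $s=216Np=216c/\varepsilon_N$. Since $Z\ge1$, Lemma 3.1 gives $\mathbb P(\tau\le s)\ge7/9$. We have $T\varepsilon_N\ge\alpha(1)\ge1/2$, so $s\le T/2$. On $[T/2,T]$ we have $g\le\alpha\le2\varepsilon_N$. By (21),

$$\mathbb E[\gamma^N_T(V);\,\tau\le s]\le p\,(q(T)-q(T-s))\le2\varepsilon_Ns\,pq(T)=432c^2\varepsilon_N.$$

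Thus $\eta^N_T(V)\le\gamma^N_T(V)\le c\varepsilon_N/4$ with probability at least $7/9-1728c>1/2$. It follows that $\mathcal E_N\ge c\varepsilon_N/8$. □

*Proof of Theorem 0.3(ii) and (iii).* Take $\eta_0=\delta_\star$ and write $R(t)=H_t(\star)$. In case (ii), $R(t)=(1+t/a)^a$. For the pure death chain, put $\star=a=d-1$. There $H_t(k)=\sum_{j\le k}t^j/j!$, so $\Delta_t\le\max_k\partial_t\ln H_t(k)\le a/t$.

In both cases the upper bounds follow from Section 1.4, and

$$R(t)\ge c_at^a,\qquad R'(t)/R(t)\le a/t.$$

Define $T$ by $TR(T)=216eN$, and put $t=(2+24a)T$. Then $t\le C_aN^{1/(1+a)}$.

Consider the event of Lemma 3.1. If $\tau>2T$ on this event, then $TZ_T\le216N$ because $Z$ is nondecreasing, and so $Z_T\le R(T)/e$. For the other case, (21) gives

$$\mathbb E[Z_t;\,\tau\le2T]\le R(t)-R(t-2T)\le\frac{2aT}{t-2T}R(t)=\frac{R(t)}{12}.$$

Consequently

$$\mathbb P\big(Z_T\le R(T)/e\big)+\mathbb P\big(Z_t\le R(t)/e\big)\ge\frac79-\frac e{12}>\frac12.$$

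For $s=T$ or $s=t$, we thus have $\lambda_s-\lambda^N_s\ge1/s$ with probability at least $1/4$. Hence $\mathcal D_N\ge1/(2t)$, which is the required bound. □

**Remarks 3.2.**

a) By Lemma 1.1, either $(\Phi)$ holds or $\int_0^t\Delta_s\,ds\ge\ln(1+t)$ for every $t$. Equality holds for the two state model of Section 2.1, where $\alpha(t)=1/(1+t)$. This is the explicit example $L=\mu-\mathrm{Id}$, $V^2=V$ of [12, Sect. 2.3] in the case $\mu(V)=0$. That example therefore sits exactly at the transition of Theorem 0.2.

b) Our lower bounds on $\mathcal B_N$ use models that depend on $N$. We do not know how closely a single recurrent model can approach them. We have obtained reversible examples only for the rates $a/t$ with integer $a$.
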